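# The Efficiency Bound for Adaptive Stratified Monte Carlo with Many Strata

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive stratified sampling is usually compared with Neyman's allocation, which knows the variances of the $K$ strata. This benchmark can be approached when the budget $n$ is much larger than $K$. We determine what replaces it when $n/K$ tends to a constant $m$. For bounded outcomes, the local minimax mean squared error, over all adaptive strategies and all estimators, is $(V(G,m)+o(1))/K$. Here $G$ is the distribution of the strata, and $V(G,m)$ is the least average variance of an *unbiased* sequential estimator that works on a *single* stratum with $m$ samples on average. One exactly unbiased strategy attains this bound for every $G$ without knowing $G$, and we give a finite-time version of its optimality. We deduce the exact limit of the minimax regret, a closed form for sparse problems, and a sharp threshold at which adaptivity starts to help for uniformly spread Bernoulli strata. In this regime the two customary proxies for the mean squared error can be too small by any factor, and the MC-UCB algorithm can be inconsistent.

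**Keywords:** adaptive sampling, stratified Monte Carlo, local minimax bounds, unbiased sequential estimation, compound decisions

## 1. Introduction

Suppose that a randomized program must be scored on 100,000 test inputs, and that we can afford five runs per input on average. On some inputs the program always fails, on some it always succeeds, and on the rest its behaviour is erratic. Runs are best spent on the erratic inputs, but five runs cannot identify them reliably. Moreover, if the number of runs depends on their outcomes, the observed success rate of each input is biased. Averaging over the inputs removes the noise and keeps this bias. How accurately can the overall score be estimated, and by which strategy?

This is stratified sampling with many strata and few samples in each. The situation is common, since finer strata reduce the variance. It arises in numerical integration (Lepage, 2021) and in surveys of rare populations (Salehi and Smith, 2005).

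With known variances, the allocation of Neyman (1934) is optimal. Étoré and Jourdain (2010) showed how to learn it asymptotically. Grover (2009) and Carpentier and Munos (2011, 2012, 2013) gave finite-time bounds for two proxies of the mean squared error (MSE). Carpentier, Munos and Antos (2015), our starting point, stressed that the proxies have to be linked to the total MSE. They established such a link for the MC-UCB algorithm when $n$ is large compared to $K$. Later work obtained faster rates or other algorithms, mostly for experiments with few arms (Dai et al., 2023; Zhao, 2023; Li et al., 2024; Chen et al., 2025; Morikawa et al., 2026). Armstrong (2022) showed that adaptive designs cannot improve on the oracle asymptotically.

All these results compare a strategy with a Neyman-type oracle. When $n/K$ stays bounded, the variance of an individual stratum cannot be learned, and the oracle is in general out of reach. To our knowledge, not even the leading term of the optimal error was known in this case.

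Problems with many small components have their own theory, which goes back to Neyman and Scott (1948) and Robbins (1951). The closest results are the information bounds of Bickel and Klaassen (1986) and especially Zhang (2005), who treats sums of latent variables. There the design is not adaptive. Empirical Bayes stopping rules (Martinsek, 1987) address the errors of the individual components, where biases do not accumulate. Lee and Valiant (2021) allow full adaptivity for a different target, the fraction of coins of one kind, and determine its sample complexity up to constants.

**Contributions.**

- We identify the efficiency bound for every ratio $n/K\to m\in(0,\infty)$. It is the value of a one-stratum problem of unbiased sequential estimation. The lower bound allows arbitrary allocation rules and arbitrary estimators, including biased ones that pool the strata.
- We give one unbiased strategy, MC-URN, that attains the bound on every problem. Up to an explicit remainder, it matches the best worst-case loss of a strategy designed for a shrinking neighbourhood of that problem (Theorem 5).
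- We obtain the exact limit of the minimax total regret. It has order $K^{1/3}n^{-4/3}$, with no logarithmic factor (Theorem 6).
- We evaluate the bound in two cases. We also show that neither proxy controls the total MSE, and that the total MSE of MC-UCB need not tend to zero (Propositions 7–10).

Section 2 defines the problem and the bound. Section 3 presents the algorithm and the results, Section 4 discusses them, and Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

Outcomes lie in a set $\mathcal X$, which is either $[0,1]$ or $\{0,1\}$. Weights lie in a set $\Omega$, which is either $[0,1]$ or $\{1\}$. Unless stated otherwise, the results hold for all four choices. The *binary model* is $\mathcal X=\{0,1\}$, $\Omega=\{1\}$.

The *type* of a stratum is a pair $a=(\omega,\nu)$, where $\omega\in\Omega$ and $\nu$ is a distribution on $\mathcal X$. We write
$$\mu(a)=\omega\,\mathbb E_\nu X,\qquad \sigma(a)=\omega\sqrt{\operatorname{Var}_\nu X}.$$
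A *problem* is a list $\mathbf a=(a_1,\dots,a_K)$ of types, and its target is $\bar\mu=K^{-1}\sum_k\mu(a_k)$. Thus stratum $k$ has weight $\omega_k/K$. We do not normalize the weights, since a common factor only rescales the losses.

A *strategy* $\mathcal A$ knows $n$ and the weights, and may randomize. It makes at most $n$ adaptively chosen pulls, and a pull of stratum $k$ returns a fresh sample from $\nu_k$. It then returns any estimate $\hat\mu_n$. Its *total loss* is
$$\bar L_n(\mathcal A,\mathbf a)=\mathbb E(\hat\mu_n-\bar\mu)^2 .$$
We put $m=n/K$, except in asymptotic statements, where $m$ is the limit of this ratio. We fix $m_0\in(0,1]$ and assume $m\ge m_0$. The letter $C$ denotes constants that depend only on $m_0$.

### 2.1 Profiles and the Local Minimax Loss

The types form a compact space $\Theta$ of diameter at most 2 under the distance
$$d(a,a')=|\omega-\omega'|+\int_0^1|F_\nu(x)-F_{\nu'}(x)|\,dx,$$
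where $F_\nu$ is the distribution function of $\nu$. A *profile* is a probability measure on $\Theta$. The profile of a problem is $G_{\mathbf a}=K^{-1}\sum_k\delta_{a_k}$. The profiles form a compact space under the Wasserstein-1 distance $D$, which metrizes weak convergence.

The *local minimax loss* is
$$L_n^*(G,\delta)=\inf_{\mathcal A}\ \sup\{\bar L_n(\mathcal A,\mathbf a):D(G_{\mathbf a},G)\le\delta\}.$$
The strategy in this definition may be designed for $G$. It knows approximately which types occur and how often, but not which stratum has which distribution.

### 2.2 Optimal Sampling of a Single Stratum

A *rule* works on one stratum and may randomize. It sees the weight, draws samples one at a time, stops after $\tau\ge0$ of them, and outputs a number $\phi$. Its cost and error are
$$c(a)=\mathbb E_a\tau,\qquad v(a)=\mathbb E_a(\phi-\mu(a))^2 .$$
A *plan* is a rule such that $\tau$ and $\phi$ are bounded, $c$ and $v$ are continuous, and $\mathbb E_a\phi=\mu(a)$ for **every** $a\in\Theta$. In the binary model continuity is automatic, and plans are randomized versions of those of Girshick, Mosteller and Savage (1946). Our efficiency bound is
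$$V(G,m)=\inf\Big\{\int v\,dG:\ \text{plans with }\int c\,dG\le m\Big\}.\tag{1}$$

To *thin* a plan by $s\in(0,1]$ means to run it with probability $s$ and output $\phi/s$, and otherwise to output 0. This replaces $c$ by $sc$ and $v$ by $(v+\mu^2)/s-\mu^2$. Thinning a general plan, and the plan $\phi=\omega X_1$, gives
$$V(G,sm)+1\le\frac{V(G,m)+1}{s},\qquad V(G,m)\le\frac1{\min(m,1)}.\tag{2}$$

We also need the Bayes risk of estimating a bounded function $\psi$ of the type, without any constraint on the bias. With $a\sim G$, it is
$$B_G(\psi,m)=\inf\{\mathbb E(\phi-\psi(a))^2:\ \text{rules with }\mathbb E\tau\le m\}.$$
For a plan and a bounded function $h$, unbiasedness gives $\mathbb E(\phi+\int h\,dG-\mu-h)^2=\int v\,dG+\operatorname{Var}_Gh$. Hence
$$V(G,m)\ge B_G(\mu+h,m)-\operatorname{Var}_Gh .\tag{3}$$

### 2.3 Definition of Regret

Let $\Sigma(G)=\int\sigma\,dG$. Up to rounding, Neyman's allocation has loss $\Sigma(G_{\mathbf a})^2/n$. Following Carpentier, Munos and Antos (2015), the *total regret* is
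$$\bar R_n(\mathcal A,\mathbf a)=\bar L_n(\mathcal A,\mathbf a)-\Sigma(G_{\mathbf a})^2/n .$$
Suppose that stratum $k$ receives $T_k$ pulls and has sample mean $\bar X_k$. The two proxies of that paper are the *weighted loss* and the *pseudo-loss*:
$$L_n=\frac1{K^2}\sum_k\mathbb E(\omega_k\bar X_k-\mu(a_k))^2,\qquad \widetilde L_n=\frac1{K^2}\sum_k\mathbb E\frac{\sigma(a_k)^2}{T_k}.$$

## 3. Allocation Based on Unbiased Urn Plans

Problem (1) has infinitely many constraints. We reduce them to finitely many by replacing each stratum with an urn that holds its first $M$ samples. The same urns serve as the hard instances in the lower bound.

### 3.1 The Algorithm

Fix an integer $M\ge2$ and put $\epsilon=1/M$. To *round* a number in $[0,1]$ means to move it at random to a neighbouring point of the grid $\{0,1/M,\dots,1\}$, preserving its expectation.

An *urn* is a type whose weight is on the grid and whose distribution is the empirical measure of $M$ grid points, its *balls*. Let $r=r(M)$ be the number of urns. Then $M+1\le r\le8^M$, and $r=M+1$ in the binary model.

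The random urn $\tilde a$ of a type $a$ is formed by independently rounding its weight and $M$ samples. Let $G^M$ be the law of $\tilde a$ when $a\sim G$, and put
$$Q_M(G)=(1-\epsilon)G^M+\epsilon\,\mathrm{Unif},$$
where Unif is uniform on the urns. Every urn has mass at least $r^{-2}$ under $Q_M(G)$.

An *urn plan* sees the weight of an urn $u$ and draws its balls sequentially without replacement. Its output is bounded and has expectation $\mu(u)$ for every urn. Write $c^\circ(u)$ and $v^\circ(u)$ for its cost and error. For a distribution $Q$ on urns, let
$$U(Q,m)=\inf\Big\{\int v^\circ dQ:\ \text{urn plans with }\int c^\circ dQ\le m\Big\}.$$
This is a finite convex program. For each possible history $x$, take as variables the probability $S_x$ that the plan, when fed $x$, stops exactly at its end, and the product $Y_x$ of $S_x$ with the output. The constraints are linear. Up to a constant, the objective is a nonnegative combination of the terms $Y_x^2/S_x$.

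An urn plan is run on a real stratum by feeding it the rounded weight and, on request, rounded samples. Balls that it never requests are never sampled.

> **Input:** $n$, the weights, $M$.
>
> **Initialize:** $J=\lceil K^{2/3}\rceil$ times, pick a stratum uniformly at random, pull it $M$ times and form its urn. Let $\hat Q=(1-\epsilon)\cdot(\text{empirical law of these urns})+\epsilon\,\mathrm{Unif}$. Choose an urn plan that is feasible for $U(\hat Q,(1-\epsilon)^3m)$ and within $\epsilon$ of this value.
>
> **For** $k=1,\dots,K$:
> - If more than $M$ pulls remain, run the urn plan on stratum $k$ with fresh samples, and call its output $\phi_k$.
> - Otherwise *fall back*: draw one sample $X$ from a uniformly chosen stratum $i\in\{k,\dots,K\}$, set $\phi_k=(K-k+1)\omega_iX$ and $\phi_{k+1}=\dots=\phi_K=0$, and exit the loop.
>
> **Output:** $\hat\mu_n=K^{-1}\sum_k\phi_k$.

Figure 1: The MC-URN algorithm, denoted by $\mathcal A_{\rm URN}$.

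### 3.2 Setting $M$

In all statements about $K$ strata, $M$ is the largest integer with $r(M)^{27}\le K$, and
$$\delta_K=6/\sqrt M .$$
Thus $M$ is of order $K^{1/27}$ in the binary model, and at least of order $\log K$ in all four models. We assume $K\ge K_0$, where $K_0$ is large enough and depends only on $m_0$. In particular, $M\ge2$ and $(J+1)M\le\epsilon n/2$.

### 3.3 Bounds on the Value of Urn Plans

Let $W(Q,m)$ be the infimum in (1) taken over all rules that are unbiased on every urn, with no requirement of boundedness or continuity. Such rules draw *with* replacement. The inequalities (2) hold for $U$ and $W$ by the same argument. The next two lemmas hold for every $M\ge2$ and are proved in Appendix A.

**Lemma 1** *An urn plan run on real strata is a plan, with $c(a)=\mathbb E\,c^\circ(\tilde a)$ and $v(a)\le\mathbb E\,v^\circ(\tilde a)+\epsilon$. For every profile $G$, the profile $Q=Q_M(G)$ satisfies $D(G,Q)\le5/\sqrt M$ and*
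$$V(G,m)-C/M\le U(Q,m)\le W(Q,m)\le V(Q,m).$$

**Lemma 2** *For $Q=Q_M(G)$,*
$$W(Q,m)=\max_h\{B_Q(\mu+h,m)-\operatorname{Var}_Qh\},$$
*and some maximizer satisfies $\max h-\min h\le Cr^4$.*

### 3.4 Bounds on the Total Loss

The following upper and lower bounds are proved in Appendices B and C.

**Proposition 3** *On every problem $\mathbf a$, MC-URN makes at most $n$ pulls, is unbiased, and satisfies*
$$K\bar L_n(\mathcal A_{\rm URN},\mathbf a)\le U(Q_M(G_{\mathbf a}),m)+C/M .$$

**Proposition 4** *For every profile $G$,*
$$KL_n^*(G,\delta_K)\ge W(Q_M(G),m)-C/M .$$

Since $U\le W$, the two bounds meet. This gives our main result.

**Theorem 5**

*(i) For every problem $\mathbf a$ and every profile $G$,*
$$\bar L_n(\mathcal A_{\rm URN},\mathbf a)\le L_n^*(G_{\mathbf a},\delta_K)+\frac C{MK},\qquad L_n^*(G,\delta_K)\ge\frac{V(G,m)}K-\frac C{MK}.$$

*(ii) Let $K\to\infty$ and $n/K\to m\in(0,\infty)$. Along every sequence of problems with $G_{\mathbf a}\to G$,*
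$$\limsup K\bar L_n(\mathcal A_{\rm URN},\mathbf a)\le V(G,m).$$
*For every profile $G$ and every sequence $\delta\to0$ with $\delta\ge\delta_K$,*
$$\lim KL_n^*(G,\delta)=V(G,m).$$

*(iii) The bound has the dual form*
$$V(G,m)=\lim_{M\to\infty}\ \max_h\{B_{Q_M(G)}(\mu+h,m)-\operatorname{Var}_{Q_M(G)}h\}.\tag{4}$$

### 3.5 Bounds on the Total Regret

Theorem 5 determines the worst-case price of not knowing the variances. The proof is in Appendix D.

**Theorem 6** *Every profile satisfies $V(G,m)\ge\Sigma(G)^2/m$. If $K\to\infty$ and $n/K\to m\in(0,\infty)$, then*
$$n\inf_{\mathcal A}\sup_{\mathbf a}\bar R_n(\mathcal A,\mathbf a)\longrightarrow\rho(m)=\max_G\{mV(G,m)-\Sigma(G)^2\},$$
*and MC-URN attains this limit. For $m\ge1$ and an absolute constant $C'$,*
$$m^{-1/3}/256\le\rho(m)\le C'm^{-1/3}.$$

Note that $m^{-1/3}/n=K^{1/3}n^{-4/3}$. Carpentier and Munos (2012) proved a lower bound of this order for the pseudo-loss. Theorem 6 concerns the total loss and allows every estimator.

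### 3.6 Two Explicit Cases

The remaining results are stated in the binary model and proved in Appendix E. A type is then a success probability $p$, and we write $q=1-p$.

**Sparse problems.** Suppose that most strata contribute nothing, as in rare-event simulation.

**Proposition 7** *Let $\Pi$ be a distribution on $(0,1]$ and let $G_\alpha=(1-\alpha)\delta_0+\alpha\Pi$. For every integer $m\ge1$,*
$$\lim_{\alpha\to0}\frac{V(G_\alpha,m)}\alpha=\int\frac{p^2q^m}{1-q^m}\,d\Pi(p).$$

For $\Pi=\delta_p$ with $p<1$, uniform allocation gives $\alpha pq/m$ and Neyman's oracle gives $\alpha^2pq/m$. So the oracle has the wrong order in $\alpha$, while the attainable gain over uniform allocation is exponential in $m$. The upper bound uses a two-stage sequential design of the kind proposed by Salehi and Smith (2005). By Theorem 5, that design is optimal among all strategies in this limit.

**Uniformly spread success probabilities.** Here uniform allocation gives $1/(6m)$, and the oracle gives the smaller value $\pi^2/(64m)$.

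**Proposition 8** *Let $G$ be uniform on $[0,1]$ and let $m\ge1$ be an integer. Then $V(G,m)=1/(6m)$ if $m\le3$, and $V(G,m)<1/(6m)$ if $m\ge4$.*

Thus no strategy improves on uniform allocation near this profile with one, two or three samples per stratum. With four or more, MC-URN does.

### 3.7 The Proxies and MC-UCB

**Proposition 9** *Fix an integer $m\ge2$ and a number $A>0$. There are a profile $G$ with $V(G,m)>0$ and a strategy such that $\limsup KL_n\le V(G,m)/A$ whenever $n=mK\to\infty$ and $G_{\mathbf a}\to G$. The same holds for $\widetilde L_n$, with another profile.*

A small proxy therefore cannot be converted into a comparably small total loss, even if both the estimator and the allocation are changed. If the sample means are kept, the failure can be much larger.

With equal weights, MC-UCB pulls each stratum twice. It then repeatedly pulls a stratum that maximizes $T_k^{-1}(\hat\sigma_k+2\beta/\sqrt{T_k})$, where $\hat\sigma_k$ is the empirical standard deviation. It returns the average of the sample means.

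**Proposition 10** *Let all strata have $p=1/3$, let $K$ be a multiple of 4, and let $n=17K/4$. For any choice of $\beta=\beta_n\ge3$, the total loss of MC-UCB tends to $120^{-2}$ as $K\to\infty$.*

The recommended $\beta_n$ tends to infinity, so it is covered. Both proxies are $O(1/n)$ on this problem. There is no conflict with Theorem 7 of Carpentier, Munos and Antos (2015), which takes $n$ large compared to $K$.

## 4. Discussion on the Results

### 4.1 Why Unbiasedness Appears

Adaptive sampling is known to bias sample means (Kirk and Arvo, 1991; Shin et al., 2019). A common bias $b$ contributes $b^2$ to the total loss, whereas the variances contribute $O(1/K)$. One might hope to accept biased estimates within the strata and to correct their sum by pooling. Theorem 5 shows that no such scheme beats the best exactly unbiased plan at first order, uniformly over a neighbourhood.

The theorem also limits the kind of adaptivity that is needed. After a negligible pilot, all strata can be treated independently by the same stopping rule.

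### 4.2 The Link Between the Total and the Weighted Loss

The quantity $B_G(\mu,m)$ is the Bayes value of the weighted loss, per stratum and with arbitrary estimators. It corresponds to $h=0$ in (4). The optimal total loss is obtained by perturbing the target by $h$, solving the weighted problem for that target, subtracting $\operatorname{Var}h$, and maximizing over $h$. In this sense (4) is the exact link between the two losses when the strata are many.

### 4.3 The Neighbourhood

Some neighbourhood is necessary, because $G_{\mathbf a}$ determines $\bar\mu$. Ours contains all permutations of a problem. This costs nothing to a strategy that ignores the numbering of the strata. If the numbering carries information, for example because the integrand is smooth, a strategy that uses it may do better.

### 4.4 Limitations

We assume bounded outcomes, which is more restrictive than sub-Gaussian tails. The bounds are informative when the largest weight is comparable to the average weight and $m$ is small compared to $M$. For larger $m$, the two-stage strategy in Appendix D has total regret $O(K^{1/3}n^{-4/3})$ for all $n\ge K$. The exponent 27 is not optimized, and our setting of $M$ is meant for the proofs rather than for practice.

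## 5. Conclusions

When the number of strata is proportional to the budget, the optimal total MSE is given by one-stratum unbiased sequential estimation, and a single strategy attains it on every profile. Neyman's bound is recovered as $m\to\infty$, with a worst-case gap of exact order $m^{-1/3}$ in $mV$. Two questions remain open: the optimal rate of convergence in Theorem 5, and the corresponding bound for parametric families such as Gaussian strata.

## Appendices

- Appendix A proves the two lemmas on urns.
- Appendix B analyses MC-URN.
- Appendix C proves the lower bound and Theorem 5.
- Appendix D proves Theorem 6.
- Appendix E treats the explicit cases, the proxies and MC-UCB.

## Appendix A. Proof of the Bounds on Urn Plans

### A.1 Proof of Lemma 1

*Step 1. Urn plans are plans.* Given $\tilde a$, the $M$ rounded samples are its balls in uniformly random order. Hence $\mathbb E[\phi\mid\tilde a]=\mu(\tilde a)$. Rounding preserves expectations, and the weight is rounded independently of the samples, so $\mathbb E\mu(\tilde a)=\mu(a)$. The rule is therefore unbiased, and
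$$c(a)=\mathbb E\,c^\circ(\tilde a),\qquad v(a)=\mathbb E\,v^\circ(\tilde a)+\operatorname{Var}\mu(\tilde a).$$
The last variance is at most $1/(4M)+1/(4M^2)\le\epsilon$. The rounding probabilities are continuous functions of the number being rounded. So $\mathbb P(\tilde a=u)$ is continuous in $a$, and so are $c$ and $v$.

*Step 2. Distance.* Rounding moves the weight and each sample by at most $1/M$. At each point, the empirical distribution function of $M$ samples has standard deviation at most $1/(2\sqrt M)$. Thus $\mathbb E\,d(a,\tilde a)\le3/\sqrt M$. Mixing with Unif adds at most $2/M$.

*Step 3. Comparison of the values.* We have $G^M\le Q/(1-\epsilon)$. By Step 1,
$$V\big(G,m/(1-\epsilon)\big)\le U(Q,m)/(1-\epsilon)+\epsilon .$$
Together with (2), this gives the first inequality. The third holds because every plan is unbiased on urns.

For the second, take a rule that is unbiased on urns and has finite cost and error. Simulate each of its draws as follows. Pick a uniform index in $\{1,\dots,M\}$. If the index is new, draw a ball without replacement and attach it to that index. Return the ball attached to the index.

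The returned values are independent draws from the urn, and the number of balls used is at most the number of draws. Finally, replace the output by its conditional expectation given the weight and the sequence of balls drawn. This averages only over internal randomness, so it does not depend on the urn. The new output takes finitely many values, is unbiased, and has no larger error. Hence $U\le W$. ∎

### A.2 Proof of Lemma 2

*Step 1. Duality.* We use a multiplier for the unbiasedness constraint, as in the theory of best unbiased estimates (Barankin, 1949). The argument for (3) gives $W(Q,m)\ge B_Q(\mu+h,m)-\operatorname{Var}_Qh$ for all $h$.

Conversely, consider the rules with $\int c\,dQ\le m$ and $\int v\,dQ<\infty$. Each has a bias vector $b(u)=\mathbb E_u\phi-\mu(u)$. Let $f(b)$ be the infimum of $\int v\,dQ$ over those with bias $b$. Rules can be mixed at random, so $f$ is convex. Also $f\ge0$ and $f(0)=W(Q,m)<\infty$.

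The domain of $f$ is a linear subspace. Indeed, let $\phi$ have bias $b$, let $\phi_0$ be unbiased, and let $t\in\mathbb R$. Choose one of the two rules with a fair coin and output $2t\phi$ or $2(1-t)\phi_0$, respectively. This rule has bias $tb$.

A finite convex function on a finite-dimensional space has a subgradient at 0. So there is an $h$ with $f(b)\ge W(Q,m)+2\int hb\,dQ$. Every rule under consideration then satisfies
$$\mathbb E(\phi-\mu-h)^2=\int(v-2hb+h^2)\,dQ\ \ge\ W(Q,m)+\int h^2dQ .\tag{5}$$
Hence $B_Q(\mu+h,m)\ge W(Q,m)+\operatorname{Var}_Qh$, and $h$ is a maximizer.

*Step 2. Size of $h$.* Since every urn has mass at least $r^{-2}$, every function $\psi$ on urns satisfies
$$(\max\psi-\min\psi)^2\le2r^2\operatorname{Var}_Q\psi .\tag{6}$$
Distinct urns with the same weight have distribution functions at uniform distance at least $1/M$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $N$ samples has uniform error at least $x$ with probability at most $2e^{-2Nx^2}$. So $N=\lceil2M^2\log(8r^2)\rceil\le Cr^3$ draws identify the urn with error probability at most $1/(4r^2)$. By (6), they estimate $\psi$ with mean squared error at most $\frac12\operatorname{Var}_Q\psi$.

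Use this rule with probability $s=m_0/N$, and otherwise output $\int\psi\,dQ$. This gives $B_Q(\psi,m)\le(1-s/2)\operatorname{Var}_Q\psi$. Take $\psi=\mu+h$ and let $z=\sqrt{\operatorname{Var}_Qh}$. Step 1 yields
$$z\le\sqrt{B_Q(\mu+h,m)}\le(1-s/4)(z+1/2).$$
Thus $z\le2/s\le Cr^3$, and (6) completes the proof. ∎

## Appendix B. Proof of Proposition 3

Write $G=G_{\mathbf a}$ and $Q=Q_M(G)$.

*Step 1. Budget and bias.* The pilot leaves at least one pull. The plan uses at most $M$ pulls and is started only if more than $M$ remain. So the fallback is always affordable.

Condition on the pilot. Then $K(\hat\mu_n-\bar\mu)$ is a sum of martingale differences. The $k$-th difference is $\phi_k-\mu(a_k)$ if the plan is run on stratum $k$. It is $\phi_k-\sum_{i\ge k}\mu(a_i)$ if the fallback occurs at $k$, and it is 0 afterwards. Hence the estimate is unbiased, and
$$K\,\mathbb E[(\hat\mu_n-\bar\mu)^2\mid\text{pilot}]\le\int v\,dG+K\,\mathbb P(\text{fallback}\mid\text{pilot}).\tag{7}$$

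*Step 2. The pilot.* The pilot urns are independent with law $G^M$. Let $\xi$ be the event that $|\hat Q(u)-Q(u)|\le r^{-3}$ for every urn. By Hoeffding's inequality,
$$\mathbb P(\xi^c)\le2r\exp(-2Jr^{-6})\le2r\exp(-2K^{4/9}).$$
We always have $\hat Q(u)\ge r^{-2}$, so (2) gives $v^\circ\le Cr^2$. The right side of (7) is then at most $Cr^2+K$, and the event $\xi^c$ contributes at most $C/M$.

*Step 3. The loss on $\xi$.* Since $r^{-3}\le\epsilon Q(u)$, on $\xi$ we have
$$(1-\epsilon)^2G^M\le\hat Q\le(1+\epsilon)Q .$$
Let $\tau_1,\dots,\tau_K$ be the numbers of pulls that the plan would make with no budget limit. They are independent, lie in $[0,M]$, and have total expectation at most $(1-\epsilon)n$. A fallback requires $\sum_k\tau_k\ge n-(J+1)M\ge(1-\epsilon/2)n$. By Hoeffding's inequality, this has probability at most $\exp(-m_0^2K/(2M^4))$. So the last term of (7) is at most $C/M$.

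Finally, Lemma 1 and (2) give
$$\int v\,dG\le\frac{(1+\epsilon)\,U\big(Q,\frac{(1-\epsilon)^3}{1+\epsilon}m\big)+\epsilon}{(1-\epsilon)^2}+\epsilon\le U(Q,m)+\frac CM .\qquad∎$$

## Appendix C. Proof of the Lower Bound and of Theorem 5

### C.1 Proof of Proposition 4

Step 2 below uses the integration by parts that underlies the van Trees inequality (Gill and Levit, 1995). Step 3 reduces many strata to one. Lee and Valiant (2021) use a reduction in the same spirit for testing.

*Step 1. The prior.* Put $Q=Q_M(G)$ and $\eta=K^{-1/3}\le r^{-9}$. Let $h$ be the maximizer of Lemma 2 for the budget $e^\eta m$, and let $\psi=\mu+h$. Let $H=Cr^4\ge1$ bound $\max h-\min h$. For $|\theta|\le\eta/H$, define
$$Q_\theta(u)=\frac{e^{\theta h(u)}Q(u)}{\int e^{\theta h}dQ},\qquad\text{so that}\qquad e^{-\eta}Q\le Q_\theta\le e^\eta Q .$$
Draw $\theta$ from the density $\gamma(\theta)=(H/\eta)\cos^2(\pi H\theta/(2\eta))$ on this interval. Its Fisher information is $\pi^2H^2/\eta^2$. Given $\theta$, draw $a_1,\dots,a_K$ independently from $Q_\theta$.

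Fix a strategy. We may assume $\hat\mu_n\in[0,1]$, since clipping does not increase the loss. Write $\Delta=\hat\mu_n-\bar\mu$.

*Step 2. An orthogonality relation.* Let
$$Z=\sum_k\Big(h(a_k)-\int h\,dQ_\theta\Big)+\frac{\gamma'(\theta)}{\gamma(\theta)} .$$
The law of $\Delta$ given the types does not depend on $\theta$. So the derivative of $g(\theta)=\mathbb E[\Delta\mid\theta]$ is the conditional expectation of $\Delta$ times the sum in $Z$. As $\gamma$ vanishes at both endpoints,
$$\mathbb E[\Delta Z]=\int(g\gamma)'\,d\theta=0 .$$
Moreover, $\mathbb EZ^2\le Ke^\eta\operatorname{Var}_Qh+\pi^2H^2/\eta^2$. Therefore
$$K^2\,\mathbb E\Delta^2\ge\mathbb E(K\Delta-Z)^2-Ke^\eta\operatorname{Var}_Qh-\pi^2H^2/\eta^2 .\tag{8}$$

*Step 3. Reduction to one stratum.* Let $\mathcal H$ consist of the weights, the random seed of the strategy and all its observations. The variable $K\Delta-Z$ equals a function of $(\theta,\mathcal H)$ minus $\sum_k\psi(a_k)$.

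The choices of the strategy are determined by the weights, the seed and past observations. So the likelihood of a history is a product of one factor per stratum, and the types are conditionally independent given $(\theta,\mathcal H)$. Hence
$$\mathbb E(K\Delta-Z)^2\ge\sum_k\mathbb E\operatorname{Var}(\psi(a_k)\mid\theta,\mathcal H).\tag{9}$$

For fixed $\theta$, define a rule for one real stratum. It places that stratum at a uniformly random position $k$ and simulates the other $K-1$ strata from $Q_\theta$. It then runs the strategy and outputs $\mathbb E[\psi(a_k)\mid\theta,\mathcal H]$.

If the real type has law $Q_\theta$, this rule has mean cost at most $n/K=m$. Its mean squared error for $\psi$ is $K^{-1}\sum_k\mathbb E[\operatorname{Var}(\psi(a_k)\mid\theta,\mathcal H)\mid\theta]$. If the real type has law $Q$ instead, both quantities grow by a factor of at most $e^\eta$. So the right side of (9) is at least
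$$Ke^{-\eta}B_Q(\psi,e^\eta m)=Ke^{-\eta}\big(W(Q,e^\eta m)+\operatorname{Var}_Qh\big).$$
Insert this in (8), and use (2) and $1/(\eta^2K)=\eta$:
$$K\,\mathbb E\Delta^2\ge W(Q,m)-CH^2\eta\ge W(Q,m)-C/M .\tag{10}$$

*Step 4. Localization.* By Hoeffding's inequality, outside an event of probability at most $2re^{-2K^{1/3}}$ we have $|G_{\mathbf a}(u)-Q_\theta(u)|\le\eta$ for all urns. In that case
$$D(G_{\mathbf a},Q)\le\sum_u|G_{\mathbf a}(u)-Q(u)|\le(r+2)\eta\le1/M,$$
and Lemma 1 gives $D(G_{\mathbf a},G)\le\delta_K$. Since $|\Delta|\le1$, the exceptional event contributes at most $C/M$ to the left side of (10). The supremum of the loss over the neighbourhood therefore satisfies the claimed bound. ∎

### C.2 Proof of Theorem 5

Part (i) follows from Propositions 3 and 4 and Lemma 1.

Next we show that $V$ is upper semicontinuous. Let $G_j\to G$ and $m_j\to m>0$. Take a plan that is feasible for $(G,m)$ and thin it by $s<1$. Since $c$ is continuous, the thinned plan is feasible for $(G_j,m_j)$ when $j$ is large. Since $v$ is continuous,
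$$\limsup_j V(G_j,m_j)+1\le\Big(\int v\,dG+1\Big)\Big/s .$$
Let $s\to1$ and take the infimum over plans.

If $G_{\mathbf a}\to G$, then $Q_M(G_{\mathbf a})\to G$ by Lemma 1. The first claim of (ii) follows from Proposition 3, the inequality $U\le V$ and semicontinuity. Apply this claim to a nearly worst problem for MC-URN in each neighbourhood. This gives $\limsup KL_n^*(G,\delta)\le V(G,m)$, and (i) gives the reverse inequality.

Finally, Lemma 1 and semicontinuity give $W(Q_M(G),m)\to V(G,m)$. By Lemma 2 this is (iii). ∎

## Appendix D. Proof of Theorem 6

We use two inequalities for plans. The first is the bound of Wolfowitz (1947).

**Lemma 11** *Every plan satisfies $c(a)v(a)\ge\sigma(a)^2$. On Bernoulli types of weight one, it satisfies*
$$p\le\sqrt{1-\mathbb E_0q^\tau}\,\Big(\sqrt{v(p)+p^2}+\sqrt{v(0)}\Big),\tag{11}$$
*where $\mathbb E_0$ refers to the type $p=0$.*

**Proof** Let $\bar x=\mathbb E_\nu X$ and $S=\sum_{i\le\tau}(X_i-\bar x)$. Differentiate the unbiasedness relation at $t=0$ along $d\nu_t=(1+t(x-\bar x))\,d\nu$. This is allowed because $\tau$ and $\phi$ are bounded, and it gives $\omega\operatorname{Var}_\nu X=\mathbb E[\phi S]$. By Wald's identities, $\mathbb ES=0$ and $\mathbb ES^2=c(a)\operatorname{Var}_\nu X$. The Cauchy–Schwarz inequality gives the first claim.

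For the second, run the plan with the same seed on a stream of zeros and on a Bernoulli($p$) stream. Let $\tau_0$ be the length of the first run, and let $\phi_0,\phi_p$ be the outputs. They agree outside the event $E$ that the second stream has a one among its first $\tau_0$ entries. We have $\mathbb P(E)=1-\mathbb E_0q^\tau$ and $p=\mathbb E[(\phi_p-\phi_0)\mathbb I\{E\}]$. Apply the Cauchy–Schwarz inequality again. ∎

**Proof of Theorem 6**

*Step 1. The limit.* By Lemma 11, $\Sigma(G)\le\int\sqrt{cv}\,dG\le(\int c\,dG\int v\,dG)^{1/2}$. This is the first claim.

The function $\Sigma$ is continuous and $V$ is upper semicontinuous, so the maximum defining $\rho$ is attained. For each $K$, choose a problem that nearly maximizes the regret of MC-URN. Every subsequence has a further subsequence along which the profiles converge. Theorem 5(ii) then gives $\limsup n\sup_{\mathbf a}\bar R_n(\mathcal A_{\rm URN},\mathbf a)\le\rho(m)$. The limit of $KL_n^*(G,\delta_K)$ at a maximizing $G$ gives the matching bound for all strategies.

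*Step 2. Upper bound on $\rho$.* We use a pilot with of order $m^{2/3}$ samples per stratum. Carpentier, Munos and Antos (2015, Section 3.1) mention pilots of this kind.

Draw $2\ell$ samples from stratum $k$. Let $Z_i=(X_{2i}-X_{2i-1})^2/2$, which has mean $s_k^2=\operatorname{Var}_{\nu_k}X$, and put $y_k^2=(1+\sum_{i=1}^\ell Z_i)/\ell$. Then $\mathbb Ey_k\le s_k+\ell^{-1/2}$. Let $Z_0\le1$ be an independent copy of $Z_1$. By exchangeability, with $0/0=0$,
$$\mathbb E\frac{s_k^2}{y_k^2}\le\ell\,\mathbb E\frac{Z_0}{Z_0+\dots+Z_\ell}\le1,\qquad\text{so}\qquad\mathbb E\frac{s_k^2}{y_k}\le s_k .$$
Let $n'=n-(2\ell+1)K$. Assuming that the weights are not all zero, give stratum $k$ a further $1+\lfloor n'\omega_ky_k/\sum_j\omega_jy_j\rfloor$ samples. Estimate its mean from these samples only. The $y_k$ are independent, so
$$\bar L_n\le\frac1{K^2n'}\sum_{j,k}\mathbb E\Big[\omega_jy_j\,\frac{\omega_ks_k^2}{y_k}\Big]\le\frac{\Sigma(\Sigma+\ell^{-1/2})}{n'},\qquad\Sigma=\Sigma(G_{\mathbf a}).$$
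Take $\ell=\lceil m^{2/3}\rceil$. If $2\ell+1\le m/2$, this gives $n\bar R_n\le C'm^{-1/3}$. Otherwise $m$ is bounded by an absolute constant, and $\lfloor m\rfloor$ samples per stratum give $n\bar L_n\le1/2$. By Step 1, $\rho(m)\le C'm^{-1/3}$.

*Step 3. Lower bound on $\rho$.* Let $p=m^{-2/3}$. Let $G$ give masses $\frac12,\frac14,\frac14$ to the Bernoulli types $\frac12,0,p$ of weight one. Then $\lambda=m/\Sigma(G)$ lies in $[2m,4m]$. For a feasible plan,
$$\Gamma:=\int(c+\lambda^2v-2\lambda\sigma)\,dG\le\lambda^2\Big(\int v\,dG-\frac{\Sigma(G)^2}m\Big).$$
The integrand is nonnegative by Lemma 11. Suppose that $\Gamma\le m^{2/3}/16$. Then the integrand is at most $1/(4p)$ at the types $0$ and $p$, so
$$c(0)\le\frac1{4p},\qquad v(0)\le\frac{p^2}{16},\qquad v(p)\le\frac{p^2}{16}+\frac{2\sqrt p}\lambda\le\frac{17p^2}{16}.$$
Since $1-\mathbb E_0q^\tau\le p\,c(0)\le1/4$, inequality (11) gives $p\le p(\sqrt{33}+1)/8<p$, a contradiction. Hence $\Gamma>m^{2/3}/16$ for every feasible plan, and
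$$\rho(m)\ge\frac{m}{\lambda^2}\cdot\frac{m^{2/3}}{16}\ge\frac{m^{-1/3}}{256}.\qquad∎$$

## Appendix E. Proofs for the Binary Model

### E.1 Proof of Proposition 7

*Step 1. Upper bound.* For $N>m$, define the plan $P_N$ as follows. Draw $m$ samples, and output 0 if they are all zero. Otherwise continue to $N$ samples in total. With $z$ the number of zeros among them, output
$$\phi=\frac{1-z/N}{1-\binom zm\big/\binom Nm}.$$
Given that $N$ samples contain $z$ zeros, the denominator is the probability that the first $m$ contain a one. So $P_N$ is unbiased and $0\le\phi\le1$. Also $c(0)=m$, $c\le N$ and $v(0)=0$.

For $p>0$, as $N\to\infty$, the output converges almost surely to $p/(1-q^m)$ on an event of probability $1-q^m$. It is 0 otherwise. Hence $v(p)\to p^2q^m/(1-q^m)$.

Thinning by $s=m/(m+\alpha N)$ makes the plan feasible for $G_\alpha$, so
$$V(G_\alpha,m)/\alpha\le\int\big((v(p)+p^2)/s-p^2\big)\,d\Pi .$$
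Let $\alpha\to0$ and then $N\to\infty$.

*Step 2. Lower bound.* For each $\alpha$, take a feasible plan within $\alpha^2$ of the infimum. By Step 1, $v(0)=O(\alpha)$. Also $c(0)\le m_\alpha:=m/(1-\alpha)$, so Jensen's inequality gives $\mathbb E_0q^\tau\ge q^{m_\alpha}$. By (11),
$$v(p)\ge\Big(\frac p{\sqrt{1-q^{m_\alpha}}}-\sqrt{v(0)}\Big)_+^2-p^2 .$$
The right side lies in $[-1,1]$ and tends to $p^2q^m/(1-q^m)$. Integrate against $\Pi$ and use dominated convergence. ∎

### E.2 Proof of Proposition 8

The *uniform plan* draws $m$ samples and outputs their mean $\bar X$. Its error is $1/(6m)$.

Under the uniform prior, the posterior mean of $p$ after $t$ draws with $j$ ones is $\hat p_t=(j+1)/(t+2)$. Let $\kappa=(m+2)/m$ and $\psi^0(p)=\frac12+\kappa(p-\frac12)$. The posterior mean of $\psi^0$ after $m$ draws is $\bar X$. Given the first $t$ draws, one more draw lowers the expected posterior variance of $\psi^0$ by
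$$g_t=\kappa^2\,\frac{\hat p_t(1-\hat p_t)}{(t+3)^2}.$$

*Step 1. The case $m\le3$.* We have
$$g_t\ge\underline g:=\frac{\kappa^2m}{(m+1)^2(m+2)^2}\quad(t<m),\qquad g_t\le\bar g:=\frac{\kappa^2}{4(m+3)^2}\quad(t\ge m).$$
For $m=1,2,3$, one checks that $\underline g\ge\bar g$. So $\sum_{t<\tau}(g_t-\bar g)\le\sum_{t<m}(g_t-\bar g)$ on every path. If $\mathbb E\tau\le m$, it follows that $\mathbb E\sum_{t<\tau}g_t\le\mathbb E\sum_{t<m}g_t$.

The least mean squared error for $\psi^0$ at the stopping time $\tau$ is $\operatorname{Var}\psi^0-\mathbb E\sum_{t<\tau}g_t$. Hence the uniform plan attains $B_G(\psi^0,m)$. With $h=\psi^0-\mu$, which has mean zero, this value is $1/(6m)+\operatorname{Var}_Gh$. Now (3) gives $V(G,m)\ge1/(6m)$.

*Step 2. The case $m\ge4$.* Suppose that $V(G,m)=1/(6m)$. Consider the rules with bounded output, $\tau\le m+1$ and $\mathbb E\tau\le m$. Their biases are polynomials of degree at most $m+1$, and those with zero bias are plans. The subgradient argument leading to (5) therefore applies. It gives a polynomial $\psi=\mu+h$ such that the uniform plan minimizes $\mathbb E(\phi-\psi)^2$ among these rules. In particular, the posterior mean of $\psi$ after $m$ draws is $\bar X$, as it is for $\psi^0$.

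Let $e_j$ be the posterior mean of $\psi-\psi^0$ after $m+1$ draws with $j$ ones. For $0\le j\le m$ we have $(1-\hat p_m)e_j+\hat p_me_{j+1}=0$, where $\hat p_m=(j+1)/(m+2)$. So the $e_j$ either all vanish or alternate in sign. Of any two consecutive values of $j$, one therefore has $e_{j+1}\ge e_j$. Choose such a $j$ with $|j-m/2|\le1$.

After $m$ draws with $j$ ones, the two possible next posterior means of $\psi$ differ by at least $\kappa/(m+3)$. An extra draw in this state lowers the risk by at least
$$\Big(\frac14-\frac1{(m+2)^2}\Big)\frac{\kappa^2}{(m+3)^2}.$$
Omitting the $m$-th draw after $m-1$ zeros raises the risk by $\underline g$. The first quantity exceeds the second exactly when $(m+4)(m+1)^2>4(m+3)^2$, which holds for all $m\ge4$.

Make both changes with small probabilities, chosen so that $\mathbb E\tau$ stays equal to $m$. The risk strictly decreases, which is a contradiction. ∎

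### E.3 Proof of Proposition 9

Take $G_\alpha$ with $\Pi=\delta_p$ and $0<p<1$. The strategy first pulls every stratum once. Then, independently for each stratum and with probability $s=1-2\alpha N$, it completes the sampling prescribed by $P_N$. It stops if the budget runs out.

The mean cost per stratum under $G_\alpha$ is at most $s(m+\alpha N)+1-s\le m-\alpha N$. By Hoeffding's inequality, the budget suffices with probability tending to one whenever $G_{\mathbf a}\to G_\alpha$.

Without the budget limit, the contribution of a stratum to either proxy is a polynomial in its success probability that vanishes at 0. Each contribution is bounded, so the budget limit does not affect the limits. Thus $KL_n$ and $K\widetilde L_n$ converge to $\alpha$ times the respective contributions at $p$. As $N\to\infty$ and $\alpha N\to0$, these contributions tend to $p^2q^m$ and $pq^{m+1}/m$.

By Proposition 7, the ratios of the two limiting proxies to $V(G_\alpha,m)$ tend to
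$$1-q^m\qquad\text{and}\qquad\frac{q(1-q^m)}{mp}.$$
The first tends to 0 as $p\to0$, and the second tends to 0 as $p\to1$. ∎

### E.4 Proof of Proposition 10

For $\beta\ge3$ and $T=2,3,4$, we have $2\beta T^{-3/2}>(T+1)^{-1}+2\beta(T+1)^{-3/2}$. Since $\hat\sigma_k\le1$, a stratum with $T\le4$ pulls is preferred to every stratum with more pulls. So after $4K$ pulls each stratum has four samples, and at that time the average of the sample means tends to $1/3$ in probability.

The remaining $K/4$ pulls go to distinct strata, in decreasing order of $\hat\sigma_k$. The largest possible value of $\hat\sigma_k$ belongs to the strata with exactly two ones. Their proportion tends to $8/27>1/4$. So with probability tending to one, they receive all the remaining pulls.

A fifth sample $X$ changes the mean of such a stratum by $(X-1/2)/5$, which has expectation $-1/30$. The fifth samples are independent of the choice of strata. By the law of large numbers, $\hat\mu_n\to1/3-1/120$ in probability. The estimate is bounded, so its mean squared error tends to $120^{-2}$. ∎

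## References

T. B. Armstrong. Asymptotic efficiency bounds for a class of experimental designs. Preprint, 2022.

E. W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20:477–501, 1949.

P. J. Bickel and C. A. J. Klaassen. Empirical Bayes estimation in functional and structural models, and uniformly adaptive estimation of location. *Advances in Applied Mathematics*, 7:55–69, 1986.

A. Carpentier and R. Munos. Finite time analysis of stratified sampling for Monte Carlo. In *Advances in Neural Information Processing Systems*, 2011.

A. Carpentier and R. Munos. Minimax number of strata for online stratified sampling given noisy samples. In *Algorithmic Learning Theory*, 2012.

A. Carpentier and R. Munos. Toward optimal stratification for stratified Monte-Carlo integration. In *International Conference on Machine Learning*, 2013.

A. Carpentier, R. Munos, and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *Journal of Machine Learning Research*, 16:2231–2271, 2015.

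F. Chen, S. Ge, J. Qian, and C. Harshaw. Sigmoid-FTRL: Design-based adaptive Neyman allocation for AIPW estimators. arXiv:2511.19905, 2025.

J. Dai, P. Gradu, and C. Harshaw. Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. In *Advances in Neural Information Processing Systems*, 2023.

P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodology and Computing in Applied Probability*, 12:335–360, 2010.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

M. A. Girshick, F. Mosteller, and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Annals of Mathematical Statistics*, 17:13–23, 1946.

V. Grover. Active learning and its application to heteroscedastic problems. Master's thesis, University of Alberta, 2009.

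D. Kirk and J. Arvo. Unbiased sampling techniques for image synthesis. In *SIGGRAPH*, 1991.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In *Symposium on Discrete Algorithms*, 2021.

G. P. Lepage. Adaptive multidimensional integration: VEGAS enhanced. *Journal of Computational Physics*, 439:110386, 2021.

J. Li, D. Simchi-Levi, and Y. Zhao. Optimal adaptive experimental design for estimating treatment effect. arXiv:2410.05552, 2024.

A. T. Martinsek. Empirical Bayes methods in sequential estimation. *Sequential Analysis*, 6:119–137, 1987.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

K. Morikawa, M. M. Pervin, and J. K. Kim. TS-Neyman: Posterior sampling for adaptive stratified estimation. arXiv:2606.08418, 2026.

J. Neyman. On the two different aspects of the representative method. *Journal of the Royal Statistical Society*, 97:558–625, 1934.

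J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. In *Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951.

M. Salehi and D. R. Smith. Two-stage sequential sampling: A neighborhood-free adaptive sampling procedure. *Journal of Agricultural, Biological, and Environmental Statistics*, 10:84–103, 2005.

J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *Advances in Neural Information Processing Systems*, 2019.

J. Wolfowitz. The efficiency of sequential estimates and Wald's equation for sequential processes. *Annals of Mathematical Statistics*, 18:215–230, 1947.

C.-H. Zhang. Estimation of sums of random variables: Examples and information bounds. *Annals of Statistics*, 33:2022–2041, 2005.

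J. Zhao. Adaptive Neyman allocation. arXiv:2309.08808, 2023.
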